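# The frailty tail determines how well future recurrent events can be predicted from a patient's history

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scores of Brier type compare predictions of the expected cumulative number of recurrent events through their imprecision. We determine how small the imprecision can be made, from $n$ censored patients, when the prediction uses the patient's event history. Each patient has a frailty $Z$ and unobserved $\beta$-smooth risk profiles with an arbitrary distribution. The model includes a terminal event, dependence on prior counts and $d$ external covariates. For every non-zero frailty distribution with finite variance, the minimax imprecision is
$$\mathbb E\big[\min\{Z^2,\;n^{-(1-\gamma)}\exp(aZ^\gamma)\}\big],\qquad \gamma=\frac{d+1}{2\beta+d+1},$$
up to a constant factor and the value of the constant $a$. A polynomial rate is therefore possible exactly when $Z^\gamma$ has an exponential moment. The two usual frailty distributions lie on opposite sides of this threshold. A gamma frailty gives the rate $n^{-2\beta/(2\beta+d+1)}$, with no logarithmic loss. A log-normal frailty gives $\exp\{-(1+o(1))(\log\log n)^2/(2\sigma^2\gamma^2)\}$. The upper bound needs no model for the censoring and holds simultaneously over all landmark times and horizons.

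## 1 Introduction

In many chronic diseases, patients are hospitalised or relapse repeatedly until they die. Patients with identical covariates can have very different courses. For this reason the Andersen–Gill model [2] is commonly supplemented with a frailty, which may also act on the terminal event [11]. The frailty is usually given a gamma or a log-normal distribution, and the choice is often one of convenience. Because past events carry information on this unobserved heterogeneity, predictions can be updated during follow-up. This has been done with joint frailty models [12] and by landmarking [13]. Patients may also differ in how their risk evolves over time, which leads to models with a random intensity function [21].

To evaluate predictions of the expected cumulative number of recurrent events, Bouaziz [4] extended the Brier score of [8] and [7]. His criterion is the sum of an inseparability term, common to all models, and an imprecision term. He closes by asking for versions that condition on the events already experienced and that allow for frailty. Behind both requests lies a question that a score alone does not answer: how close can a model fitted on $n$ patients come to the best prediction based on the history?

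For a time-constant frailty and a single Poisson count, this is the empirical Bayes problem of Robbins [16]. The optimal error is $1/n$ up to logarithms for light-tailed frailties [15], and it remains polynomial in $n$ under polynomial moment conditions [17]. For mixtures of a bounded number of smooth product densities, it is known that the curse of dimensionality can be avoided [20, 5]. These results do not cover a continuum of time-varying profiles combined with an unbounded number of events per patient.

The aim of this paper is to answer the question in that setting, for every frailty distribution. The answer differs sharply from the time-constant case. For a patient with frailty $z$, the sample size is in effect divided by $\exp(az^\gamma)$. In the worst case, a sample of size $n$ therefore does not teach us how to read a history of more than about $(\log n)^{1/\gamma}$ events. Such histories are negligible under a gamma frailty, and they dominate the imprecision under a log-normal frailty.

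Section 2 presents the prediction problem and the assumptions. Section 3 gives the minimax formula and its consequences. Section 4 relates it to the score of [4], and Section 5 concludes. The proofs are in the Appendix.

## 2 Dynamic prediction of the expected cumulative number of recurrent events

### 2.1 The prediction problem in the general framework

The study period is $[0,1]$. Let $N^*$ count the recurrent events, and let $T^*$ be the terminal event, after which $N^*$ is constant. We write $N_1=N^*$ and $N_2(u)=I(T^*\le u)$. The external covariate process $X$ is left-continuous with values in $[0,1]^d$, $d\ge0$. As in [4], it is observed on the whole study period. Its distribution is arbitrary and unknown.

Let $\mathcal F_s$ be generated by $X$ and by the paths of $N_1,N_2$ up to $s$. For a landmark $s$ and a horizon $t\ge s$, the best prediction is
$$\mu^*(s,t)=\mathbb E[N^*(t)-N^*(s)\mid\mathcal F_s].$$
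The case $s=0$ is the target of [4].

The training sample consists of $n$ independent patients. For each we observe $X$, the time $T=T^*\wedge C\wedge1$, where $C$ is a censoring variable, and the paths of $N_1,N_2$ up to $T$. A prediction $\widehat\mu(s,t)$ is a function of the training sample and of the history $\mathcal F_s$ of a new patient. Its imprecision is $\mathbb E[(\widehat\mu(s,t)-\mu^*(s,t))^2]$, where the expectation is over both.

### 2.2 Frailty, terminal event and right-censoring

Fix $\beta>0$, $L\ge1$ and an integer $K\ge0$. Let $\Sigma(\beta,L)$ be the Hölder ball on $[0,1]^{d+1}$. Its elements have all derivatives of order less than $\beta$, including order zero, bounded by $L$. The derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Assumption 1.** There is an unobserved $W=(Z_1,Z_2,(g_{a,j})_{a=1,2;\,0\le j\le K})$, independent of $X$, such that given $(W,X)$ the process $(N_1,N_2)$ has intensities
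$$\lambda_a(u)=I(T^*\ge u)\,Z_a\exp\{g_{a,\,N^*(u-)\wedge K}(u,X(u))\},\qquad a=1,2.$$
The random profiles $g_{a,j}$ belong to $\Sigma(\beta,L)$. The frailty $Z:=Z_1\ge0$ has distribution $F$, and $0\le Z_2\le(1+Z)^L$.

Nothing else is assumed about the joint distribution of the components of $W$.

**Assumption 2.** Given $X$, the variable $C$ is independent of $(W,N^*,T^*)$, and $\mathbb P[C\ge1\mid X]\ge1/L$.

**Assumption 3.** $\mathbb E[Z^2]<\infty$, $\mathbb E[Z]\le L$ and $\mathbb P[Z\ge1/L]\ge1/L$.

The last two conditions only fix the scale of $Z$. Any non-zero frailty with finite variance satisfies them for large $L$.

Let $\mathcal P(F)$ be the set of distributions satisfying Assumptions 1 and 2. We study the minimax imprecisions
$$\mathcal R_n(s,t)=\inf_{\widehat\mu}\sup_{\mathcal P(F)}\mathbb E\big[(\widehat\mu(s,t)-\mu^*(s,t))^2\big],$$
$$\overline{\mathcal R}_n=\inf_{\widehat\mu}\sup_{\mathcal P(F)}\mathbb E\Big[\sup_{0\le s\le t\le1}(\widehat\mu(s,t)-\mu^*(s,t))^2\Big].$$
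The second also covers random landmarks, such as the time of the $k$-th recurrence.

### 2.3 Examples of models

Taking $Z_1=Z_2=1$ and non-random profiles gives Cox models with smooth baselines, and the multi-state model with dependence on prior counts used in [4]. Taking $Z_2=Z^\alpha$ with $0\le\alpha\le L$ gives the joint frailty model of [11]. Random profiles add patient-specific baselines, covariate effects and reactions to earlier events. Taking $Z_2=0$ removes the terminal event.

## 3 Theoretical results

Define
$$\gamma=\frac{d+1}{2\beta+d+1},\qquad r_n=n^{-(1-\gamma)},\qquad \Psi_n(a)=\mathbb E\big[\min\{Z^2,\;r_n\exp(aZ^\gamma)\}\big].$$
Here $r_n$ is the classical rate for one $\beta$-smooth function of $d+1$ variables [18].

**Theorem 1.** *Let $0<s<t\le1$. There are constants $c,\kappa>0$ such that, for every $n\ge1$ and every $F$ satisfying Assumption 3,*
$$c\,\Psi_n(c)\;\le\;\mathcal R_n(s,t)\;\le\;\overline{\mathcal R}_n\;\le\;\kappa\,\Psi_n(\kappa).$$
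*The constant $\kappa$ depends only on $(\beta,d,L,K)$, and $c$ only on $(\beta,d,L,s,t)$. The lower bound already holds with profiles independent of $Z$, and without censoring, terminal event or dependence on prior counts.*

**Corollary 2.** *Fix $F$, and let $\mathcal R_n$ denote either $\mathcal R_n(s,t)$ or $\overline{\mathcal R}_n$.*

1. *If $\mathbb E[\exp(aZ^\gamma)]<\infty$ for all $a$, then $\mathcal R_n\asymp n^{-2\beta/(2\beta+d+1)}$. This includes gamma and inverse Gaussian frailties.*
2. *$\mathcal R_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$ if and only if $\mathbb E[\exp(aZ^\gamma)]<\infty$ for some $a>0$.*
3. *If $\log Z$ is Gaussian with variance $\sigma^2>0$, then $\log\mathcal R_n\sim-(\log\log n)^2/(2\sigma^2\gamma^2)$.*
4. *If $\mathbb P[Z>z]\asymp z^{-\alpha}$ as $z\to\infty$, with $\alpha>2$, then $\mathcal R_n\asymp(\log n)^{-(\alpha-2)/\gamma}$.*

The proofs are in Sections 6.1–6.6.

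The formula can be read informally as follows. A history of $z$ events distinguishes about $\exp(az^\gamma)$ profiles. Each of them may announce a different future, which must be learned from the training patients who share it. This produces the exponential factor, until the error reaches the trivial level $z^2$. The lower bound turns this reasoning into a coding argument, related in spirit to the link between channel capacity and output distributions in [9].

The upper bound has to show that mixing over infinitely many profiles costs nothing more. It expands the likelihood holomorphically in the profile, as Cohen and DeVore [6] do for Kolmogorov widths. Their bound loses a power in the approximation rate. Lemma 3 below bounds the entropy of all mixtures with no loss in the rate, by combining the expansion with Maurey's sampling argument [14]. It is applied at the resolution of one patient's history.

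The slow rates come from using the history, and they are already present without covariates. For $d=0$ and no censoring, the sample mean estimates $\mu^*(0,t)$ with imprecision $O(1/n)$ for every frailty with finite variance. At any positive landmark, a log-normal frailty rules out every polynomial rate.

## 4 Link with the prediction score

Let $N(u)=N^*(u\wedge C)$ and $\bar G(u\mid X)=\mathbb P[C\ge u\mid X]$. Consider a square integrable, $\mathcal F_s$-measurable prediction $\mu$ that vanishes when $T^*\le s$. The landmark version of the criterion of [4] is
$$\mathrm{MSE}(s,t,\mu)=\mathbb E\left[\frac{I(C\ge s,\,T^*>s)}{\bar G(s\mid X)}\left(\int_{(s,t]}\frac{\bar G(s\mid X)}{\bar G(u\mid X)}\,dN(u)-\mu\right)^2\right].$$

Let $\mu^W=\mathbb E[N^*(t)-N^*(s)\mid\mathcal F_s,W]$. Given $(\mathcal F_s,W)$, the weight has mean $I(T^*>s)$. Given also $C\ge s$, the integral has mean $\mu^W$. Expanding the square and using $\mathbb E[\mu^W\mid\mathcal F_s]=\mu^*$ gives
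$$\begin{aligned}\mathrm{MSE}(s,t,\mu)-\mathrm{MSE}(s,t,\mu^*)&=\mathbb E[(\mu-\mu^*)^2]\\&=\mathbb E[(\mu-\mu^W)^2]-\mathbb E[(\mu^*-\mu^W)^2].\end{aligned}$$
Theorem 1 therefore gives the smallest shortfall in score that can be guaranteed. It is the same whether predictions are judged marginally or conditionally on the frailty.

## 5 Conclusion

When patients differ in the time course of their risk, the tail of the frailty determines how well their future events can be predicted. Under a gamma frailty, the best prediction from the entire event history and covariate path can be learned at the rate of a single smooth intensity. Under a log-normal frailty, no method attains a polynomial rate, even if that distribution is known.

These are worst-case statements over the distribution of the profiles, and a particular parametric model can be much easier. The constants $c$ and $\kappa$ are not matched. For the critical tails $\exp(-az^\gamma)$ the rate is thus shown to be polynomial, but its exponent is not determined for every $a$. Finally, the estimator uses $(\beta,L,K,F)$ and searches large finite sets. An adaptive and computationally practical version remains to be found.

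## 6 Appendix: proofs

Set $p=d+1$ and $\rho=p/\beta$, so that $\gamma=\rho/(2+\rho)$. The constants $c,\kappa$, and those implied by $\lesssim$, may change from line to line. Until Section 6.6 they depend only on the parameters listed in Theorem 1.

We write $\omega$ for the path of $(N_1,N_2)$ and $P$ for the law of $(X,\omega)$. Let $\tau_k$ be the time of the $k$-th recurrence, with $\tau_0=0$ and $\tau_k=\infty$ if $N^*(1)<k$. For finite measures, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use Jacod's likelihood formula and its factorisation under independent censoring [1, Sections II.7 and III.2].

### 6.1 Entropy of mixtures

Let $\nu_x(d\omega)$ be a probability kernel, and let $\|f\|_*=\sup_x\|f(x,\cdot)\|_{L^4(\nu_x)}$. A finite set of functions of finite norm is an *$\varepsilon$-cover* of $\mathcal A$ if, for each $f\in\mathcal A$ and each law $P_X$, one of its elements is within $\varepsilon$ of $f$ in $L^4(P_X\otimes\nu)$. Let $\mathcal E(\mathcal A,\varepsilon)$ be the logarithm of the smallest size of such a cover.

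**Lemma 3.** *There is $R\ge1$, depending only on $(\beta,p)$, with the following property. Let $V_0,V_1,\dots$ be subspaces of a complex Banach space with $\dim V_j\le D2^{jp}$, where $D\ge1$. Let $\Phi(v)(x,\omega)$ be measurable in $(x,\omega)$ and entire in $v$, with $\|\Phi(v)\|_*\le1$ for $\|v\|\le R$. Let $\mathcal A$ be the set of all mixtures of the functions $\Phi(\sum_jv_j)$ over sequences with $v_j\in V_j$ and $\|v_j\|\le2^{-j\beta}$. Then, for all $\varepsilon>0$,*
$$\mathcal E(\mathcal A,\varepsilon)\lesssim e^{2D}\varepsilon^{-\rho}.$$

*Proof.* Put
$$\theta=\min(1/2,\rho/8),\qquad\eta=\frac{\theta p}{2+2\rho},\qquad q=\frac{1-2^{-\eta}}2,$$
and choose $R$ with $q(qR)^\rho\ge2^{1+\rho}$. Then $\eta\le\beta/4$ and $qR>2$.

*Expansion.* For a finitely supported multi-index $\mathbf m=(m_j)$, let $\Phi_{\mathbf m}$ be the coefficient of $\prod y_j^{m_j}$ in the Taylor series of $\Phi(\sum y_jv_j)$. It is a polynomial that is homogeneous of degree $m_j$ in $v_j$. The term $\mathbf m=0$ is the fixed function $\Phi(0)$.

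For $\mathbf m\ne0$, let $\ell$ be the largest index in its support, and let $\mathbf k$ be $\mathbf m$ with $m_\ell$ decreased by one. Set
$$m=\sum_jm_j,\qquad r=\sum_jjk_j,\qquad J=\sum_jjm_j=r+\ell.$$
Define $w_\ell=q$ and $w_j=q2^{-\eta j}$ for $j<\ell$. Then $\sum w_j\le1$ and $\prod w_j^{-m_j}\le q^{-m}2^{\eta r}$. Cauchy's formula on the circles $|y_j|=Rw_j2^{j\beta}$, with Minkowski's inequality, gives
$$\|\Phi_{\mathbf m}\|_*\le b_{\mathbf m}:=(qR)^{-m}2^{\eta r-\beta J}.$$

The numbers $u_{\mathbf k}=2^{-(m-1)-\eta r}$ have the finite sum $\prod_{j\ge0}(1-2^{-1-\eta j})^{-1}$, and $b_{\mathbf m}\le u_{\mathbf k}2^{-\beta\ell}$. Hence $\sum\Phi_{\mathbf m}$ converges in norm. Its sum is $\Phi(\sum v_j)$, as is seen by first keeping finitely many $v_j$ and then using continuity. It therefore suffices to cover each set $\mathcal A_{\mathbf m}$ of mixtures of $\Phi_{\mathbf m}$ and to add the covers.

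*Two bounds for one term.* Write $b=b_{\mathbf m}$ and let $0<\delta<1$. The number of monomials of degree $m_j$ in $D_j$ variables is at most $y^{-m_j}(1-y)^{-D_j}$ for any $y\in(0,1)$. Taking $y=w_j2^{-jp}\le1/2$ shows that $\mathcal A_{\mathbf m}$ lies in a space of dimension at most $e^{2D}q^{-m}2^{\eta r+pJ}$. The volume bound gives
$$\mathcal E(\mathcal A_{\mathbf m},\delta b)\lesssim e^{2D}q^{-m}2^{\eta r+pJ}\log(3/\delta).\tag{1}$$

For the second bound, norm $V_0\times\dots\times V_\ell$ by $\max_j2^{j\beta}\|v_j\|$. This space has dimension $\lesssim D2^{\ell p}$. By homogeneity, $\Phi_{\mathbf m}$ is bounded by $eb$ on the ball of radius $1+1/m$. By Cauchy's formula, it is then $emb$-Lipschitz on the unit ball. Rounding to a $\delta/(2em)$-net of the unit ball changes a mixture by at most $\delta b/2$. The logarithm of the size of this net is $\lesssim Dm2^{\ell p}/\delta$.

Draw $n'$ independent net points from the rounded mixing distribution, and average the corresponding functions. The expected fourth power of the error in $L^4(P_X\otimes\nu)$ is at most $3(2b)^4/n'^2$. Averages of $n'\asymp\delta^{-2}$ net points thus form a $\delta b$-cover, and
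$$\mathcal E(\mathcal A_{\mathbf m},\delta b)\lesssim Dm\,2^{p(J-r)}\delta^{-3}.\tag{2}$$

Take the geometric mean of (1) and (2) with weights $1-\theta$ and $\theta$. Since $Dm\le e^{2D}q^{-m}$, $\log(3/\delta)\lesssim\delta^{-\theta}$ and $4\theta\le\rho/2$, the result is
$$\lesssim e^{2D}q^{-m}2^{pJ-(\theta p-\eta)r}\delta^{-\rho/2}.$$
Substituting $2^{pJ}=b^{-\rho}(qR)^{-\rho m}2^{\rho\eta r}$ and using the choices of $\eta$ and $R$, we obtain
$$\mathcal E(\mathcal A_{\mathbf m},\varepsilon')\lesssim e^{2D}u_{\mathbf k}^{1+\rho}(b\varepsilon')^{-\rho/2},\qquad 0<\varepsilon'<b.\tag{3}$$

*Summation.* Put $\varepsilon_{\mathbf k}=\varepsilon u_{\mathbf k}$. If $b_{\mathbf m}\le\varepsilon_{\mathbf k}$, cover $\mathcal A_{\mathbf m}$ by $\{0\}$, with error $b_{\mathbf m}$. Cover each of the finitely many other terms with accuracy $\varepsilon_{\mathbf k}(\varepsilon_{\mathbf k}/b_{\mathbf m})^{1/2}$.

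For fixed $\mathbf k$, the $b_{\mathbf m}$ decrease geometrically in $\ell$. The errors therefore sum to $\lesssim\varepsilon_{\mathbf k}$. By (3), the entropies sum to
$$\lesssim e^{2D}u_{\mathbf k}^{1+\rho}\varepsilon_{\mathbf k}^{-\rho}\sum_{\ell:\,b_{\mathbf m}>\varepsilon_{\mathbf k}}(\varepsilon_{\mathbf k}/b_{\mathbf m})^{\rho/4}\lesssim e^{2D}u_{\mathbf k}\varepsilon^{-\rho}.$$
Sum over $\mathbf k$ and rescale $\varepsilon$. ∎

### 6.2 Finite approximations of the model

For $\bar z\ge1$ and a constant $a_0\ge1$, define
$$S=\mathbb E\big[\exp\{a_0(Z\wedge\bar z)^\gamma\}\big],\qquad\Delta_k=r_nSe^{-ck^\gamma}+\mathbb P[Z>\bar z].$$

**Lemma 4.** *The constants $a_0$ and $c$ can be chosen so that, for all $n$, $\bar z$ and $k\ge0$, there is a finite set $\mathcal Q_k$ of finite kernels $Q(d\omega\mid x)$ on $\{\tau_k\le1\}$ satisfying, throughout $\mathcal P(F)$,*
$$\min_{Q\in\mathcal Q_k}H^2\big(P|_{\{\tau_k\le1\}},\,P_X\otimes Q\big)+\frac{\log|\mathcal Q_k|}{n}\lesssim\Delta_k.$$

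*Proof. Localisation.* For $z=1,2,4,\dots$, call $\{z\le Z\vee1<2z,\ Z\le\bar z\}$ level $z$, and let $F_z$ be its probability. Fix a level with $F_z>0$. Put $m=\lceil m_0z^{1/(2\beta+p)}\rceil$ and $\delta=m^{-\beta}$, where the constant $m_0\ge1$ is chosen below. Then $m^p\lesssim z^\gamma$ and $z\delta^2\le z^\gamma$.

Let $f_{a,j}=\log(Z_a\vee1)+g_{a,j}$. The uniform $\delta$-entropy of $\Sigma(\beta,L)$ is $\lesssim\delta^{-\rho}=m^p$ [10], and $\log(Z_a\vee1)\le L\log(1+2z)$. We can thus split the level into at most $e^{\kappa z^\gamma}$ cells such that, on each cell, $f$ varies by at most $\delta$ uniformly and the set $\mathcal I=\{a:Z_a\le1\}$ is constant.

Fix a cell, and let $f^0$ be the value of $f$ at one of its points. For a family $h=(h_{a,j})$, abbreviate $h_a(u)=h_{a,N^*(u-)\wedge K}(u,x(u))$. Let $\nu_x$ be the law with intensities $\lambda^0_a(u)=I(T^*\ge u)e^{f^0_a(u)}$. For bounded complex $h$ and $y\in\mathbb C^{\mathcal I}$, define
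$$\Phi(h,y)=\exp\Big\{\sum_{a=1}^2\Big(\int h_a\,dN_a-\int(e^{h_a}-1)\lambda_a^0\,du\Big)+\sum_{a\in\mathcal I}y_a\int e^{h_a}\lambda^0_a\,du\Big\}.$$
For $W$ in the cell, the density of the path with respect to $\nu_x$ is
$$\Big(\prod_{a\in\mathcal I}Z_a^{N_a(1)}\Big)\,\Phi\big(f-f^0,(1-Z_a)_{a\in\mathcal I}\big).\tag{4}$$

Approximate $h=f-f^0$ by its piecewise Taylor polynomials on cubes of side $1/(m2^j)$, and take successive differences. This writes $h=\sum_jh^{(j)}$ with $\|h^{(j)}\|_\infty\le\kappa_0\delta2^{-j\beta}$, where $\kappa_0\ge1$ does not depend on $m_0$. Each $h^{(j)}$ lies in a fixed space of dimension $\lesssim m^p2^{jp}$. Use the norm $\max\{\|h\|_\infty/(\kappa_0\delta),\|y\|_\infty\}$, and include $y$ in the term $j=0$. The arguments of $\Phi$ in (4) then have the form required in Lemma 3, with $D\lesssim z^\gamma$.

*Moments.* Choose $m_0$ so that $R\kappa_0\delta\le1/20$. We claim that on the ball of radius $R$,
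$$\|\Phi\|_*+\|1/\Phi\|_*\le e^{\kappa z^\gamma}.\tag{5}$$
The terms involving $y$ are bounded, because $\lambda_a^0\le e^L$ for $a\in\mathcal I$. For $b=\pm4$, let $\Lambda$ be the likelihood ratio of the tilted law with intensities $e^{b\,\mathrm{Re}\,h_a}\lambda^0_a$. Since $|e^{b\,\mathrm{Re}\,h}-1-b\,\mathrm{Re}(e^h-1)|\le20|h|^2$,
$$|\Phi|^b\lesssim\Lambda\exp\Big\{20\|h\|_\infty^2\int(\lambda_1^0+\lambda_2^0)\,du\Big\}.$$
The contribution of $\lambda_1^0$ to the exponent is $\lesssim z\delta^2\le z^\gamma$. That of $\lambda_2^0$ is at most $A_2/2$, where $A_2$ is the compensator of $N_2$ at time 1 under the tilted law. Under that law $2^{-N_2(1)}e^{A_2/2}$ is a likelihood ratio and $N_2\le1$, so $e^{A_2/2}$ has mean at most 2. This proves (5).

By Lemma 3, the mixtures $\bar\Phi$ of $\Phi$ over the cell have $\varepsilon$-entropy at most $e^{\kappa z^\gamma}\varepsilon^{-\rho}$. They are positive, and they satisfy (5) by Jensen's inequality.

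*Splitting by counts.* Let $A=\{N_1(1)=j,\ N_2(1)=i\}$. Under $\nu_x$, the count $N_1(1)$ is dominated by a Poisson variable with mean $2e^Lz$. Since $j^\gamma\le z^\gamma+jz^{\gamma-1}$, Chernoff's bound gives $\nu_x(A)\le e^{\kappa z^\gamma-j^\gamma}$.

On $A$, the product in (4) depends only on $W$ and can be absorbed in the mixing distribution. The contribution of the cell to $P|_A$ therefore has density $\alpha\bar\Phi I_A$ with respect to $P_X\otimes\nu$, for a number $\alpha\in[0,F_z]$. For any $\alpha'\in[0,F_z]$ and any $\Phi'$,
$$\big\|(\sqrt{\alpha\bar\Phi}-\sqrt{\alpha'|\Phi'|})I_A\big\|_2\le|\sqrt\alpha-\sqrt{\alpha'}|\,\|\bar\Phi I_A\|_1^{1/2}+\sqrt{F_z}\,\|\bar\Phi-\Phi'\|_4\|\bar\Phi^{-1/2}\|_8\|I_A\|_8 .$$

Put $v=F_ze^{-j^\gamma/4}$. For $\varepsilon<1$, take $\sqrt{\alpha'}$ on a grid of mesh $\varepsilon\sqrt{F_z}$ and $\Phi'$ in an $\varepsilon$-cover. For $\varepsilon\ge1$, take only the zero measure. In both cases the squared Hellinger error is at most $e^{\kappa z^\gamma}v\varepsilon^2$, and the entropy is at most $e^{\kappa z^\gamma}\varepsilon^{-\rho}$. With $\varepsilon=(nv)^{-1/(2+\rho)}$, the squared error and the entropy divided by $n$ are both at most $e^{\kappa z^\gamma}r_nv^\gamma$.

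*Assembly.* Let $\mathcal Q_k$ consist of all sums of these approximations over levels, cells, $j\ge k$ and $i\in\{0,1\}$. Only finitely many terms are non-zero. The squared Hellinger distance is subadditive over sums of measures, and dropping $\{Z>\bar z\}$ costs at most its probability. The quantity in the lemma is therefore
$$\lesssim r_ne^{-ck^\gamma}\sum_ze^{\kappa z^\gamma}F_z^\gamma+\mathbb P[Z>\bar z].$$
With $a_0=(\kappa+1)/\gamma$, the inequality of arithmetic and geometric means gives $e^{\kappa z^\gamma}F_z^\gamma\le e^{a_0z^\gamma}F_z+e^{-z^\gamma}$. The sum over $z$ is thus $\lesssim S$. ∎

### 6.3 Estimation from censored data

All the path laws above have densities with respect to the law with unit intensities before death. We define their conditional laws given $\mathcal F_s$ from these densities by Bayes' formula, with an arbitrary choice where it is undefined.

**Lemma 5.** *For each $k$, one can select $\widehat Q_k\in\mathcal Q_k$ from the training sample such that*
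$$\xi_k=\sup_{\tau_k\le s\le1}\big\|P(\cdot\mid\mathcal F_s)-\widehat Q_k(\cdot\mid\mathcal F_s)\big\|_{TV},$$
*with $\xi_k=0$ if $\tau_k=\infty$, satisfies $\mathbb E[\xi_k^2]\lesssim\Delta_k$.*

*Proof.* For $Q\in\mathcal Q_k$, let $P^Q$ be the law that follows $P$ up to $\tau_k$ and the conditional law of $Q$ afterwards. On $\{\tau_k\le1\}$, the distance between $P^Q$ and $P_X\otimes Q$ equals the distance between their marginals at $\tau_k$. The triangle inequality then gives
$$H(P,P^Q)\le2H(P|_{\{\tau_k\le1\}},P_X\otimes Q).$$

Let $\tilde P$ and $\tilde P^Q$ be the laws of the censored observations. Censoring decreases $H$. On the observable event $\{C\ge T^*\wedge1\}$ the whole path is seen, and its density is multiplied by a common factor of at least $1/L$. Hence
$$H^2(\tilde P,\tilde P^Q)\le H^2(P,P^Q)\le L\,H^2(\tilde P,\tilde P^Q).$$
The density of $\tilde P^Q$ is the likelihood of $Q$ on $(\tau_k,T]$ times a factor that does not depend on $Q$. Likelihood ratios can thus be computed without knowing $P$ or the censoring distribution.

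*Selection.* We use the $\rho$-estimator of Baraud and Birgé [3], and include the argument for a finite model. Let $h,h_Q$ be the square roots of the densities of $\tilde P,\tilde P^Q$. Let $\mathcal T(Q,Q')$ be the sum over the sample of $\psi=(h_{Q'}-h_Q)/(h_{Q'}+h_Q)$, with $0/0=0$. Let $\widehat Q_k$ minimise $\max_{Q'}\mathcal T(Q,Q')$.

Write $e(Q)=\|h-h_Q\|_2^2$ and $\bar h=(h_Q+h_{Q'})/2$. Expanding $h^2$ around $\bar h$, and using $\int\psi\bar h^2=0$ and $|\psi|\le1$, gives
$$\mathbb E[\psi]\le\tfrac12\{e(Q)-e(Q')\}+\|h-\bar h\|_2^2\le\tfrac54e(Q)-\tfrac18e(Q'),$$
$$\mathbb E[\psi^2]\le\tfrac12\|h_Q-h_{Q'}\|_2^2+2\|h-\bar h\|_2^2=e(Q)+e(Q').$$
It follows that $\mathbb E[\exp(\psi/16)]\le\exp\{(21e(Q)-e(Q'))/256\}$.

Let $Q_0$ minimise $e$, and put $\Gamma=\max_{Q'}\{\mathcal T(Q_0,Q')/16+ne(Q')/256\}$. By Jensen's inequality, $\mathbb E[\Gamma]\le\log|\mathcal Q_k|+21ne(Q_0)/256$. By antisymmetry and the definition of $\widehat Q_k$,
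$$ne(\widehat Q_k)/256\le\Gamma+\mathcal T(\widehat Q_k,Q_0)/16\le2\Gamma.$$
Together with Lemma 4, this gives $\mathbb E[H^2(P,P')]\lesssim\Delta_k$ for $P'=P^{\widehat Q_k}$.

*Conditioning.* Fix the training sample. Let $\bar P=(P+P')/2$, and write $dP/d\bar P=1+\zeta$. Then $dP'/d\bar P=1-\zeta$ and $\bar{\mathbb E}[\zeta^2]\le H^2(P,P')$. Put $U_s=\bar{\mathbb E}[\,|\zeta|\mid\mathcal F_s]$.

For $0\le V\le1$ and $v=\mathbb E_P[V\mid\mathcal F_s]$, we have $\bar{\mathbb E}[(1+\zeta)(V-v)\mid\mathcal F_s]=0$. Hence $|\bar{\mathbb E}[V\mid\mathcal F_s]-v|\le U_s$. The same holds for $P'$, and it holds trivially when the history has zero likelihood under $P'$, because then $U_s=1$. Thus $\xi_k\le2\sup_sU_s$. Since $P\le2\bar P$, Doob's inequality gives $\mathbb E_P[\xi_k^2]\le32H^2(P,P')$. ∎

### 6.4 Proof of the upper bound in Theorem 1

Define $\bar z$ by $r_n\exp(3a_0\bar z^\gamma)=1$. If $\bar z<1$, then $n$ is bounded, and by Doob's inequality $\widehat\mu=0$ has risk $\lesssim\mathbb E[Z^2]\lesssim\Psi_n(1)$. We now assume $\bar z\ge1$.

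*A posterior bound.* Given $W$, the likelihood of a history up to $\tau_k\le1$ is at most $(e^LZ)^k$. It is at least $c^{k+1}$ when $1/L\le Z\le2L^2$, an event of probability at least $1/(2L)$ by Assumption 3. Jensen's inequality, Bayes' formula and the bound $y^j\le(j/\gamma)^{j/\gamma}e^{y^\gamma}$ give
$$\mathbb E[ZI(Z\le\bar z)\mid\mathcal F_{\tau_k}]\lesssim\big(\mathbb E[(Z\wedge\bar z)^{2k+1}]\big)^{1/(k+1)}\lesssim S(k+1)^{2/\gamma}.$$

Put $k_\ell=2^\ell-1$, $\sigma_\ell=\tau_{k_\ell}$ and $V_\ell^t=\mathbb E[N^*(t)\mid\mathcal F_{\sigma_\ell}]$, where $\mathcal F_\infty=\mathcal F_1$. Also put
$$\bar N=\lceil8e^L\bar z+\log n\rceil\lesssim\bar z,\qquad U=(N^*(1)-\bar N)_++e^LZI(Z>\bar z).$$
The recurrence intensity is at most $e^LZ$. For $B_\ell=\kappa S2^{2\ell/\gamma}$ with $\kappa$ large, we therefore have
$$V_\ell^t\le B_\ell+\mathbb E[U\mid\mathcal F_{\sigma_\ell}].\tag{6}$$

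*The predictor.* Let $\ell^*$ be the first $\ell\ge1$ with $B_\ell\ge\bar N$. For this last index, redefine $B_{\ell^*}=\bar N$, $\sigma_{\ell^*}=\infty$ and $V^t_{\ell^*}=N^*(t)$. Let $\widehat{\mathbb E}_\ell$ denote conditional expectation under $\widehat Q_{k_\ell}$. It acts as the identity when $\sigma_\ell=\infty$, since the whole path is then known. Define, backwards in $\ell$,
$$\widehat V^t_{\ell^*}=N^*(t)\wedge\bar N,\qquad\widehat V^t_\ell=B_\ell\wedge\widehat{\mathbb E}_\ell[\widehat V^t_{\ell+1}\mid\mathcal F_{\sigma_\ell}],$$
and set
$$\widehat\mu(s,t)=\widehat{\mathbb E}_\ell[\widehat V^t_{\ell+1}\mid\mathcal F_s]-N^*(s)\qquad\text{for }\sigma_\ell\le s<\sigma_{\ell+1}.$$

*Its error.* Fix the training sample, and let $\Xi_\ell=U+\sum_{\ell\le j<\ell^*}B_{j+1}\xi_{k_j}$. We claim that
$$|\widehat V_\ell^t-V^t_\ell|\le\mathbb E[\Xi_\ell\mid\mathcal F_{\sigma_\ell}].$$
This is clear for $\ell=\ell^*$. In the induction step, replacing $\widehat{\mathbb E}_\ell$ by $\mathbb E$ costs at most $B_{\ell+1}$ times the total variation distance at $\sigma_\ell$. That distance is at most $\mathbb E[\xi_{k_\ell}\mid\mathcal F_{\sigma_\ell}]$. This proves the claim before truncation at $B_\ell$. Truncation preserves it by (6), because $|B\wedge x-V|\le\max\{|x-V|,V-B\}$.

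The same replacement at time $s$ gives $|\widehat\mu(s,t)-\mu^*(s,t)|\le\mathbb E[\Xi_0\mid\mathcal F_s]$ for all $s\le t$. We have $B_\ell\le\kappa S2^{2\ell/\gamma}$ and $\sum_{1\le\ell\le\ell^*}B_\ell\le3\bar N$. Doob's inequality and Lemma 5 yield
$$\overline{\mathcal R}_n^{1/2}\lesssim\|U\|_2+\sum_{\ell<\ell^*}B_{\ell+1}\Delta_{k_\ell}^{1/2}\lesssim\|U\|_2+(r_nS^3)^{1/2}+\bar z\,\mathbb P[Z>\bar z]^{1/2}.$$

A Poisson variable with mean at most $j/8$ equals $j$ with probability at most $(e/8)^j$, and
$$\sum_{j\ge k}j^2(e/8)^j\lesssim e^{-k}.\tag{7}$$
Applying this on $\{Z\le\bar z\}$ gives $\mathbb E[U^2]\lesssim\mathbb E[Z^2I(Z>\bar z)]+1/n$. Hence
$$\overline{\mathcal R}_n\lesssim r_nS^3+\mathbb E[Z^2I(Z>\bar z)].$$

By Jensen's inequality and the definition of $\bar z$,
$$r_nS^3\le\mathbb E[\min\{1,r_ne^{3a_0Z^\gamma}\}]\le e^{3a_0}r_n+\Psi_n(3a_0),$$
and $r_n\le L^3\Psi_n(3a_0)$ by Assumption 3. For $Z>\bar z$ we have $r_ne^{(3a_0+1)Z^\gamma}\ge e^{Z^\gamma}\gtrsim Z^2$. We conclude that $\overline{\mathcal R}_n\lesssim\Psi_n(3a_0+1)$. ∎

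### 6.5 Proof of the lower bound in Theorem 1

Write $\mathcal R_n=\mathcal R_n(s,t)$. It suffices to treat $n\ge n_0$ for a constant $n_0$, because $\mathcal R_n$ is non-increasing and $\Psi_n(c)\le\Psi_{n_0}(c)/r_{n_0}$.

We take $Z_2=0$, $C=1$ and a recurrence intensity $Zf(u,X(u))$, with the random function $f$ independent of $Z$. Put $N'=N^*(s/2)$ and $N''=N^*(s)-N'$. We use two standard facts [19, Chapter 2].

* *Varshamov–Gilbert.* For $b\ge8$, the cube $\{\pm1\}^b$ contains at least $2^{b/8}$ points at mutual Hamming distance at least $b/8$.
* *Fano.* Suppose that these points index laws of the sample within Kullback–Leibler divergence $b/100$ of a fixed law, and that $b$ is large. If their targets are at mutual distance at least $\delta$ in a seminorm, the minimax squared error in that seminorm is at least $\delta^2/8$.

**Bumps.** Let $\chi\neq0$ be smooth, supported in $(0,1)$, with $\chi(1-u)=-\chi(u)$. Let $\chi_0$ be smooth, supported in $(-1/2,1/2)^d$, with $\chi_0(0)=1$. A *pattern of resolution $m$* on one half of $[0,s]$ is built as follows. Cut the product of this half with $[0,1]^d$ into $m^p$ equal boxes. On each box, place a rescaled copy of $\chi\otimes\chi_0$ multiplied by $\pm c_0m^{-\beta}$.

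Let $\phi\ge0$ be smooth and supported in $(s,t)$, with $\bar\phi=\int\phi>0$. We take $c_0$ and $\phi$ small enough that every $f$ below satisfies $1/2\le f\le3/2$ and $\log f\in\Sigma(\beta,L)$.

**A code in the first half.** Let $M\ge2$, and let $m$ be the least integer with $m^p\ge8\log_2M$. Choose patterns $\psi_1,\dots,\psi_M$ of resolution $m$ on $[0,s/2]$ whose signs differ pairwise on at least $m^p/8$ boxes. For $M=1$, take $m=1$ and $\psi_1=0$.

On $[0,s/2]$, the covariate path is deterministic and moves between the centres of the $m^d$ cubes. Within each of the $m$ time slots it is symmetric about the midpoint, and it gives each centre an equal share of the integral of the rescaled $\chi^2$. After $s/2$ it is constant and uniformly distributed on $[0,1]^d$. Every bump then integrates to zero along the path.

Each patient has a label $J$, uniform on $\{1,\dots,M\}$, and $f=1+\psi_J$ on $[0,s/2]$. Given $J$ and $N'$, the unordered event times in this half are independent. For two different labels, their densities have squared Hellinger distance $\gtrsim m^{-2\beta}$. The Hellinger affinity of the two joint laws is thus at most $\exp(-cN'm^{-2\beta})$. It is at most $1/(16M)$ when
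$$N'\ge k_M:=\kappa(\log M)^{1/\gamma}.$$

In that case the maximum likelihood label $\widehat J$ takes any given wrong value with probability at most $1/(16M)$. For $y\in\mathbb R^M$ this gives $\mathbb E[(y_J-y_{\widehat J})^2\mid N']\le|y|^2/(4M)$. Let $\pi_i$ be the posterior probability of $J=i$ given the first half. Since the posterior mean is the best predictor of $y_J$, Pythagoras' theorem yields
$$\mathbb E\Big[\Big(\sum_i\pi_iy_i\Big)^2\,\Big|\,N'\Big]\ge\frac{|y|^2}{2M}\qquad\text{on }\{N'\ge k_M\}.\tag{8}$$

In both families below, $f$ integrates to $s/2$ on each half of $[0,s]$. The law of $(Z,N',N'')$ is therefore fixed, and (8) is unchanged by conditioning also on $N''$. Moreover $Z$ and $f$ are independent given $\mathcal F_s$. With $\widehat Z=\mathbb E[Z\mid N^*(s)]$,
$$\mu^*(s,t)=\widehat Z\;\mathbb E\Big[\int_s^tf\,du\,\Big|\,\mathcal F_s\Big].\tag{9}$$

**First family: moderate frailties.** Let $M\le\sqrt n$ and $q=\lceil\kappa_1(n/M)^{1/(2\beta+p)}\rceil$. Write $\theta\in\{\pm1\}^{Mq^p}$ as $(\theta_1,\dots,\theta_M)$, and let $\varphi_{\theta_i}$ be the pattern of resolution $q$ on $[s/2,s]$ with signs $\theta_i$. Let $P_\theta$ correspond to
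$$f=1+\psi_J+\varsigma(\varphi_{\theta_J}+\phi),$$
where $\varsigma$ is an independent uniform sign. Let $P_0$ be the same model without $\varphi_{\theta_J}$. Revealing $(Z,J,\varsigma)$ can only increase the divergence, so
$$n\,\mathrm{KL}(P_\theta,P_0)\lesssim n\mathbb E[Z]q^{-2\beta}.$$
For $\kappa_1$ large, the left side is at most $Mq^p/100$.

Let $u_1,\dots,u_{N''}$ be the event times in the second half, and put $\Pi_i^\pm=\prod_l\{1\pm\varphi_{\theta_i}(u_l,X(u_l))\}$. On $\mathcal F_s$,
$$\frac{dP_\theta}{dP_0}=\frac12\sum_i\pi_i(\Pi_i^++\Pi_i^-),\qquad\mathbb E_\theta[\varsigma\mid\mathcal F_s]=\frac{\sum_i\pi_i(\Pi_i^+-\Pi_i^-)}{\sum_i\pi_i(\Pi_i^++\Pi_i^-)}.$$
Let $A=\{N'\ge k_M,\ 1\le N''\le q^{\beta/4}\}$. Expanding the products on $A$ shows that $dP_\theta/dP_0\ge1/2$ for large $n$. By (9), it also shows that on $A$
$$\mu_\theta^*=\widehat Z\{t-s+\bar\phi\,\ell_\theta+O(q^{-3\beta/2})\},\qquad\ell_\theta=\sum_i\pi_i\sum_l\varphi_{\theta_i}(u_l,X(u_l)).$$

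Under $P_0$, given $N''$, the $u_l$ are independent and uniform. The bumps have disjoint supports, mean zero given $X$, and mean square of order $q^{-2\beta-p}$. Apply (8) box by box, with $y_i$ the difference between the signs of $\theta_i$ and $\theta_i'$ on that box. For distinct $\theta,\theta'$ in a Varshamov–Gilbert set, this gives
$$\mathbb E_0[\widehat Z^2(\ell_\theta-\ell_{\theta'})^2I_A]\gtrsim q^{-2\beta-p}\,\frac{|\theta-\theta'|^2}{M}\,\mathbb E[\widehat Z^2I_A]\gtrsim q^{-2\beta}\,\mathbb E[\widehat Z^2I_A].$$
The remainder has squared norm $\lesssim q^{-3\beta}\mathbb E[\widehat Z^2I_A]$, which is negligible for large $n$. Fano's inequality in the seminorm of $L^2(P_0)$ on $A$, followed by Jensen's inequality, gives
$$\mathcal R_n\gtrsim r_nM^{1-\gamma}\big(\mathbb E[ZI_A]\big)^2.\tag{10}$$
For $M=1$, the event $\{1/L\le Z\le2L^2\}$ shows that $\mathbb E[ZI_A]\gtrsim1$. Hence
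$$\mathcal R_n\gtrsim r_n.\tag{11}$$

**Second family: large frailties.** Now take $M=\lceil\kappa_2n\rceil$, $\theta\in\{\pm1\}^M$ and
$$f=1+\psi_J+\theta_J\phi.$$
The divergence of the sample from the model without $\phi$ is $\lesssim n$, hence at most $M/100$ for $\kappa_2$ large. The law of the history up to $s$ does not depend on $\theta$, and $\mu^*_\theta=\widehat Z\{t-s+\bar\phi\sum_i\pi_i\theta_i\}$. With $k=k_M$, inequality (8) and Fano's inequality give
$$\mathcal R_n\gtrsim\mathbb E[\widehat Z^2I(N'\ge k)].$$

Put $w=N^*(s)/8$ and $z_n=4k/s\asymp(\log n)^{1/\gamma}$. Since $\widehat Z^2\ge2\widehat Zw-w^2$ and $\widehat Z=\mathbb E[Z\mid\mathcal F_s]$,
$$\mathbb E[\widehat Z^2I(N'\ge k)]\ge\mathbb E[Zw\,I(N'\ge k,\,w\le Z)]-\mathbb E[w^2I(N^*(s)\ge k,\,w>Z)].$$
By (7), the last term is $\lesssim e^{-k}\le r_n$. Given $Z\ge z_n$, the event $sZ/4\le N'\le N^*(s)\le8Z$ has probability at least $1/2$. The first term is therefore $\gtrsim\mathbb E[Z^2I(Z\ge z_n)]$. Using (11), we obtain
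$$\mathbb E[Z^2I(Z\ge z_n)]\lesssim\mathcal R_n.\tag{12}$$

**Combination.** Let $z_0$ be a large constant and $z_0\le z\le z_n$. Apply (10) with $M=\lfloor\exp(c_1z^\gamma)\rfloor$. For $c_1$ small, $M\le\sqrt n$ and $k_M\le sz/4$. Since $q^{\beta/4}$ is at least a positive power of $n$, we have $\mathbb P[A\mid Z]\ge1/2$ for $z\le Z\le z_n$. With $c_2=c_1(1-\gamma)/4$, this gives
$$\mathbb P[z\le Z\le z_n]\lesssim(\mathcal R_n/r_n)^{1/2}\exp(-2c_2z^\gamma).$$
Integrating this tail bound and using (11),
$$\mathbb E[e^{c_2Z^\gamma}I(Z\le z_n)]\lesssim1+(\mathcal R_n/r_n)^{1/2}\lesssim\mathcal R_n/r_n.$$
Multiplying by $r_n$ and adding (12) gives $\Psi_n(c_2)\lesssim\mathcal R_n$. ∎

### 6.6 Proof of Corollary 2

Part 1 follows from $L^{-3}r_n\le\Psi_n(a)\le r_n\mathbb E[e^{aZ^\gamma}]$.

Put $y_n(a)=\{(1-\gamma)\log n/a\}^{1/\gamma}$, so that $r_n\exp(ay_n(a)^\gamma)=1$. For fixed $a$ and large $n$,
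$$\mathbb E[Z^2I(Z>y_n(a/2))]\le\Psi_n(a)\le r_n^{1/2}+\mathbb E[Z^2I(Z>y_n(2a))].\tag{13}$$

If $\mathcal R_n=O(n^{-\varepsilon})$, the left inequality gives $\mathbb P[Z>z]=O(e^{-a'z^\gamma})$ for some $a'>0$. Conversely, for $0<\varepsilon<1$,
$$\Psi_n(\kappa)\le r_n^\varepsilon\,\mathbb E[Z^{2-2\varepsilon}e^{\varepsilon\kappa Z^\gamma}],$$
and the expectation is finite for small $\varepsilon$ if $Z^\gamma$ has an exponential moment. This proves part 2.

In the log-normal case, $\log\mathbb E[Z^2I(Z>z)]\sim-(\log z)^2/(2\sigma^2)$. For the tail in part 4, $\mathbb E[Z^2I(Z>z)]\asymp z^{2-\alpha}$. Substituting in (13) proves parts 3 and 4. ∎
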